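# WAVELET DENOISING AND RANDOM SIGNS: LOCAL TIMES AND HAUSDORFF DIMENSION OF THE OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regularity-preserving denoiser of Echelard and Lévy-Véhel replaces the small scales of a signal by wavelets of prescribed size whose signs come from the noise. We ask what geometry this synthetic texture has when the scheme is run through all scales, with an exponent $s\in(0,1)$ chosen from the large ones. For every Daubechies wavelet other than Haar's, the output almost surely has a local time, its graph has Hausdorff dimension $2-s$, and the level set through almost every point has dimension $1-s$. For Haar's wavelet this can fail. The result follows from a theorem on wavelet series whose normalized coefficients are independent and uniformly bounded, with variances bounded below. The coefficients need not have densities, and no value of the exponent in $(0,1)$ is excluded.

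## 1. INTRODUCTION AND MOTIVATIONS

When an irregular signal is denoised, its roughness is often among the features one wants to keep. Thresholding removes it. Echelard and Lévy-Véhel [6] therefore estimate a Hölder exponent $s$ and an offset $K$ from the large scales. At small scales they replace each noisy coefficient $y_{jk}$ by

$$\tilde c_{jk}=\operatorname{sgn}(y_{jk})\,\min\big(|y_{jk}|,\;2^{K-j(s+1/2)}\big).\tag{1}$$

They test the method on a Weierstrass function of dimension $1.5$, and measure a regularization dimension of $1.57$ on the output.

Such a measurement reflects the size of the oscillations, which (1) controls by design. It does not show how the values of the output are distributed. At small scales the noise is much larger than the bound in (1), so the output is essentially

$$\sum_{j,k}\pm\,2^{K-js}\,\psi(2^jx-k),$$

with signs given by coin tosses. Does this texture have the right *Hausdorff* dimension? Is the time it spends at each amplitude described by a density? How large is the set of times at which it takes a given value?

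A simple example shows that the size of the coefficients does not settle these questions. Take the Haar wavelet. Whatever the signs, the values of the series are distributed according to a Bernoulli convolution of ratio $2^{-s}$. If $2^s$ is the golden mean, this distribution is singular [7], and the graph has Hausdorff dimension strictly less than $2-s$ [13].

Two lines of earlier work are close to our problem. The first treats random series by potential theory. Roueff [16] and Ayache and Roueff [1] obtain sharp lower bounds for graphs of wavelet series whose coefficients have bounded densities. Continuous randomizations of Weierstrass functions are treated in [10, 11, 15]. These arguments need the law of $F(x)-F(y)$ to be well spread for fixed $x,y$. With coin tosses, that law is a relative of a Bernoulli convolution and may be singular.

The second line treats functions built by repeating one profile at each scale. The dimension of the graph is known for Weierstrass functions with integer base [14, 17] and for Takagi functions [2]. See also the recent preprints [18, 19] on Weierstrass-type functions, and [12] on affine recursions with one random choice per scale. The output of (1) has a different coefficient at each position, and the laws of these coefficients depend on the unknown signal.

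We prove that the pathology of the Haar example disappears as soon as the wavelet has slightly more than one derivative in $L^1$. To our knowledge, the conclusions are new even for the hat function with independent fair signs.

The idea is to use coefficients at *large* scales. Seen from a short interval, such a coefficient only tilts the graph. A suitable tilt changes the relative phase of two pieces of the graph that lie at the same height, so their contributions to a given frequency partly cancel. Cancellation between branches is an idea of Dolgopyat [5]. The principle that an excess of pieces forces overlaps at many scales comes from Hochman [9]. The passage from local times to level sets is classical [8].

Section 2 collects the required background. Section 3 states the results and applies them to the denoiser. Section 4 proves the main theorem, and Section 5 gives examples and limitations.

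## 2. WAVELETS, OSCILLATIONS AND LOCAL TIMES

We write $|A|$ for Lebesgue measure and $\{x\}$ for the fractional part. Let $\mathcal D_m$ be the family of dyadic intervals of length $2^{-m}$ in $[0,1)$, and let $I_m(x)$ be the one containing $x$. Our assumption on the wavelet is the following.

**(H)** *The real function $\psi$ is compactly supported, absolutely continuous and not identically zero, and $\|\psi'(\cdot+t)-\psi'\|_1\le C|t|^\beta$ for some $\beta>0$.*

The next fact is known. We check it for the four-tap wavelet, which is not Lipschitz.

**Proposition 2.1.** *The Daubechies wavelets with at least two vanishing moments, and their scaling functions, satisfy (H).*

*Proof.* With three or more vanishing moments, they are $C^{1+\beta}$ for some $\beta>0$ [4, Ch. 7]. With two, the mask is $c(z)=(1+z)^2(a_++a_-z)$, where $a_\pm=(1\pm\sqrt3)/4$. Start the cascade algorithm from the hat function. The $n$-th iterate $\phi_n$ is piecewise linear, with symbol $c_n(z)=\prod_{i<n}c(z^{2^i})$. The coefficients of

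$$(1-z)^2c_n(z)=(1-z^{2^n})^2\prod_{i<n}(a_++a_-z^{2^i})$$

have $\ell^1$ norm at most $4\rho^n$, where $\rho=\sqrt3/2$. Thus $\phi_n'$ has total variation at most $4(2\rho)^n$.

The first differences of $\phi_{n+1}-\phi_n$ have symbol $-a_-(1-z^2)^2c_n(z^2)$, so $\|\phi_{n+1}'-\phi_n'\|_1\le C\rho^n$. The limit $\phi$ is therefore absolutely continuous, and $\|\phi'(\cdot+t)-\phi'\|_1\le C\rho^n(1+2^n|t|)$ for all $n$. Taking $2^{-n}\approx|t|$ gives (H) for $\phi$, and hence for $\psi$. ∎

Fix $h\in(0,1)$. We consider continuous functions $F$ on $[0,1]$ such that

$$\sum_{I\in\mathcal D_m}\operatorname{osc}_IF\le C\,2^{(1-h)m}\qquad(m\ge0).\tag{2}$$

This holds for $h$-Hölder functions and for continuous functions of bounded variation. Under (H), it also holds for $\sum_{j\ge0}\sum_k\xi_{jk}2^{-jh}\psi(2^jx-k)$ whenever $|\xi_{jk}|\le1$, with a constant independent of the $\xi_{jk}$. Indeed, the $j$-th layer has variation $O(2^{(1-h)j})$, which we use for $j<m$. It has supremum $O(2^{-hj})$, which we use for $j\ge m$.

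**Proposition 2.2.** *Under (2), the graph of $F$ has upper box dimension at most $2-h$. For almost every $z$, the set $F^{-1}(z)$ has upper box dimension at most $1-h$.*

*Proof.* The graph is covered by $C2^{(2-h)m}$ squares of side $2^{-m}$. Let $n_m(z)$ count the intervals of $\mathcal D_m$ that meet $F^{-1}(z)$. Then $\int n_m\le C2^{(1-h)m}$. By the Borel–Cantelli lemma, for almost every $z$ we have $n_m(z)\le m^22^{(1-h)m}$ for large $m$. ∎

The *occupation measure* of $F$ over a set $A$ is $\mu_A(Z)=|A\cap F^{-1}(Z)|$. We say that $F$ has a *local time* if $\mu_{[0,1]}$ is absolutely continuous. For lower bounds on dimension we use two classical results [3, Ch. 1].

* *Billingsley's lemma.* Let $\nu$ be a finite measure such that, for $\nu$-almost every $x$, $\nu(I_m(x))\le C2^{-am}$ for all large $m$. Then every Borel set of positive $\nu$-measure has Hausdorff dimension at least $a$.
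* *Marstrand's slicing theorem.* If $\Gamma\subset\mathbb R^2$ and $\dim_H\Gamma\ge1$, then almost every horizontal line meets $\Gamma$ in a set of dimension at most $\dim_H\Gamma-1$.

## 3. FINE STRUCTURE OF THE DENOISED SIGNAL

### 3.1 Wavelet series with independent coefficients

**Theorem 3.1.** *Let $\psi$ satisfy (H), let $h\in(0,1)$, and let $G$ be a deterministic continuous function satisfying (2). Let the $\xi_{jk}$ be independent real random variables with $|\xi_{jk}|\le1$. Assume that $\operatorname{Var}\xi_{jk}\ge v>0$ for all $k$ and all $j\ge j_0$. Set*

$$F(x)=G(x)+\sum_{j\ge0}\sum_{k\in\mathbb Z}\xi_{jk}\,2^{-jh}\,\psi(2^jx-k),\qquad x\in[0,1].\tag{3}$$

*Almost surely, the following hold simultaneously for all Borel sets $A\subset[0,1]$ with $|A|>0$:*

1. *$F$ has a local time;*
2. *$\dim_H\{y\in A:F(y)=F(x)\}=1-h$ for almost every $x\in A$;*
3. *$\dim_H\{(x,F(x)):x\in A\}=2-h$.*

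Thus any fixed amount of randomness in each coefficient gives the dimensions of a fractional Brownian motion of index $h$. The coefficients need not be centred or identically distributed. The proof is in Section 4.

### 3.2 Consequences for the denoising scheme

A finite wavelet sum has no fractal dimension, so we let the scheme act on all scales. Let $\psi_{jk}=2^{j/2}\psi(2^j\cdot-k)$ be orthonormal wavelets. We observe

$$y_{jk}=\langle f,\psi_{jk}\rangle+\sigma z_{jk},$$

where $f\in L^2(\mathbb R)$, $\sigma>0$, and the $z_{jk}$ are independent standard Gaussian variables.

Fix $n$. From the data at scales $j\le n$, including the noisy scaling coefficients, any measurable procedure may be used to produce:

* a finite combination $G_0$ of scaling functions and wavelets;
* numbers $K_U$ and $s_U$ for each $U\in\mathcal D_n$.

For $j>n$ and $k2^{-j}\in U$, define $\tilde c_{jk}$ by (1) with parameters $K_U,s_U$. The output is $\tilde f=G_0+\sum\tilde c_{jk}\psi_{jk}$. This allows the point-dependent estimates of [6].

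**Theorem 3.2.** *Let $\psi$ be a Daubechies wavelet with at least two vanishing moments. Almost surely, the following holds for every $U$ with $0<s_U<1$ and every nondegenerate compact interval $V$ in the interior of $U$. The restriction of $\tilde f$ to $V$ has a local time and a graph of Hausdorff dimension $2-s_U$. Its level set through almost every point of $V$ has dimension $1-s_U$.*

*Proof.* It suffices to treat countably many $V$ exhausting the interior of $U$. Condition on the data at scales $j\le n$, and put $\tau_j=2^{K_U-j(s_U+1/2)}$.

For large $j$, every $\psi_{jk}$ whose support meets $V$ has $k2^{-j}\in U$. The corresponding variables $\xi_{jk}=\tilde c_{jk}/\tau_j$ are independent and lie in $[-1,1]$. Both $\tau_j$ and $\sup_k|\langle f,\psi_{jk}\rangle|$ tend to $0$. Hence $\mathbb P(\xi_{jk}=1)$ and $\mathbb P(\xi_{jk}=-1)$ tend to $1/2$, uniformly in $k$. Their variances thus exceed $1/2$ from some scale $j_0>n$ on.

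Condition also on the scales below $j_0$, and put their contribution into $G$. Complete the array $(\xi_{jk})_{j\ge j_0}$ with independent signs. On $V$, the function $2^{-K_U}\tilde f$ now has the form (3) with $h=s_U$, and Theorem 3.1 applies. ∎

The Haar wavelet has to be excluded.

**Proposition 3.3.** *Let $\psi$ be the Haar wavelet and let $2^{s_U}=(1+\sqrt5)/2$. Almost surely, the occupation measure of $\tilde f$ over $U$ is singular, and the graph over $U$ has Hausdorff dimension less than $2-s_U$.*

*Proof.* We have $\mathbb P(|y_{jk}|<\tau_j)\le\tau_j/\sigma$, and $\sum2^j\tau_j<\infty$ because $s_U>1/2$. So all but finitely many coefficients above $U$ equal $\pm\tau_j$.

On each sufficiently small dyadic interval, $\tilde f$ is therefore an affine copy of $\sum\pm2^{-js_U}\psi(2^jx-k)$. Changing the signs amounts to exchanging the halves of some dyadic intervals. This permutes each $\mathcal D_m$, so it preserves the occupation measure and the Hausdorff dimension of the graph. When all signs are positive, the two assertions are the theorems of Erdős [7] and of Przytycki and Urbański [13] for the golden mean. ∎

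## 4. ESTIMATING THE HIGH FREQUENCIES OF THE OCCUPATION MEASURE

Translate $\psi$ by an integer, and multiply $\psi$ and $G$ by a constant, so that

$$B=\{t\in[0,1):2^{-5}\le|\psi'(t)|\le2^{-4}\}$$

has positive measure. This does not affect Theorem 3.1.

Fix a Schwartz function $\varphi$ whose Fourier transform $\hat\varphi(\omega)=\int e^{-i\omega z}\varphi(z)\,dz$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi^J(z)=2^{hJ}\varphi(2^{hJ}z)$. The main estimate is the following.

**Proposition 4.1.** *Let $0<\delta<1-h$. There are deterministic Borel sets $S_1\subset S_2\subset\dots\subset[0,1)$ with $|S_N|\to1$ and the following property. For each $S=S_N$, there are $c,C>0$ such that, for all $J\ge0$,*

$$\mathbb E\sum_{I\in\mathcal D_{\lfloor(1-\delta)J\rfloor}}\big\|\mu_{I\cap S}*(\varphi^{J+1}-\varphi^J)\big\|_1\le Ce^{-c\sqrt J}.\tag{4}$$

The proof merges small dyadic intervals into larger ones. At each generation the number of merged pieces doubles, while the range of $F$ grows only by a factor of about $2^h$. The pieces must therefore often overlap in height, and overlap produces cancellation. An $L^p$ norm, with $p$ close to $1$, keeps track of both effects.

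### 4.1 Choice of the parameters

Set

$$\varepsilon=\delta(1-h)/10,\qquad b=\lceil3/\varepsilon\rceil,\qquad\tau=2^{-b-8}.$$

Let $B_T$ be the set of $t\in[0,1)$ such that $\{2^it\}\notin B$ for all $0\le i<T$. The doubling map is ergodic, so we may fix $T$ with $|B_T|<\varepsilon/b$. Then set

$$\gamma=v\,2^{-2T-2b-20},\qquad\eta=\gamma\varepsilon/8.$$

For $t\in[0,1)$, let $R_d(t)$ be the supremum of $|I|^{-1}\int_I|\psi'-\psi'(t)|$ over dyadic intervals $I\ni t$ with $|I|\le2^{-d}$. Let $e_d$ be $\psi'$ minus its averages over the intervals of $\mathcal D_d$. By (H), $\|e_d\|_{L^1[0,1)}\le C2^{-\beta d}$. Moreover, $R_d$ is at most $|e_d|$ plus the dyadic maximal function of $e_d$. The weak $L^1$ inequality gives $|\{R_d>\tau\}|\le C2^{-\beta d}$.

Put $d_J=\lfloor h\varepsilon J/2\rfloor$. Let $S_N$ be the set of $x\in[0,1)$ such that, for all $J\ge N$,

$$\#\{0\le j\le J:\{2^jx\}\in B_T\}\le\varepsilon J/b,\qquad\max_{0\le j\le J}R_{d_J}(\{2^jx\})\le\tau.\tag{5}$$

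Birkhoff's theorem and the Borel–Cantelli lemma show that $|S_N|\to1$. Fix $S=S_N$.

The Fourier transform of $\varphi^1-\varphi^0$ is supported in $\{1\le|\omega|\le4\}$. By a partition of unity, $\varphi^1-\varphi^0$ is a finite sum of Schwartz functions $\chi$, each with spectrum in an interval $[\omega-\eta,\omega+\eta]$, where $1\le|\omega|\le4$. It suffices to treat one such $\chi$, and to take $J$ large. Constants $C$ will not depend on $J$. Set

$$r=2^{-hJ},\qquad M=b\lceil\sqrt J\rceil,\qquad q=\frac{\gamma\varepsilon}{2M},\qquad p=1+q.$$

With $\chi_r(z)=r^{-1}\chi(z/r)$, define

$$u_I(z)=\int_{I\cap S}\chi_r(z-F(x))\,dx,\qquad P(I)=\mathbb E\|u_I\|_p^p.$$

Minkowski's inequality gives

$$\|u_I\|_p\le C|I|\,r^{-q/p}.\tag{6}$$

The function $e^{-i\omega z/r}u_I(z)$ has spectrum in $[-\eta/r,\eta/r]$. Bernstein's inequality therefore gives

$$\|u_I(\cdot-t)-e^{-i\omega t/r}u_I\|_p\le\eta\|u_I\|_p\qquad(|t|\le r).\tag{7}$$

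### 4.2 Tilting by a large scale coefficient

Let $m_0=\lfloor(1-\delta)J\rfloor$. Let $m_1$ be the largest integer at most $(1-\varepsilon)J$ that is congruent to $m_0$ modulo $M$.

A *block* is an interval $H\in\mathcal D_m$ that meets $S$, with $m\in\{m_0,m_0+M,\dots,m_1-M\}$. Its *atoms* are its subintervals $Q\in\mathcal D_{m+M}$. For $m\le l<m+M$, put

$$j(l)=\Big\lfloor\frac{l-hJ}{1-h}\Big\rfloor-T.$$

For $J$ large, every $j$ with $j(l)\le j<j(l)+T$ satisfies

$$j_0\le j\le m-d_J,\qquad 2^{-T-1}\le2^{(1-h)j-l}/r\le1.\tag{8}$$

The lower bound on $j$ follows from $1-\delta>h$. The upper bound follows from $l-j\ge h(J-l)/(1-h)\ge h\varepsilon J$ and $l-m<M$.

Call $l$ *good* for $H$ if $\{2^jx_0\}\in B$ for one of these $j$ and some $x_0\in H\cap S$. Let $n(H)$ be the number of $l\in[m,m+M)$ that are not good. If $l$ is not good, then $\{2^{j(l)}x\}\in B_T$ for every $x\in H\cap S$. Since $l\mapsto j(l)$ is injective, (5) gives

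$$\sum_{\text{blocks }H\ni x}n(H)\le\varepsilon J/b\qquad(x\in S).\tag{9}$$

**Lemma 4.2.** *Let $l$ be good for $H$, let $j,x_0$ be as above, and put $g(x)=2^{-jh}\psi(\{2^jx\})$. Let $I\subset H$ be a dyadic interval meeting $S$. Then*

$$\operatorname{osc}_Ig\le2^l|I|\,r/8.$$

*If moreover $I\in\mathcal D_l$, and $x,x'\in I$ satisfy $|x-x'|\ge2^{-b}|I|$, then*

$$|g(x)-g(x')|\ge2^{-T-b-7}r.$$

*Proof.* Put $a=\psi'(\{2^jx_0\})$, so that $2^{-5}\le|a|\le2^{-4}$. The map $x\mapsto\{2^jx\}$ sends $H$ affinely onto a dyadic interval of length at most $2^{-d_J}$. By (5), for every $x\in H\cap S$, the number $\psi'(\{2^jx\})$ is within $\tau$ of the mean of $\psi'$ on that interval. It is thus within $2\tau$ of $a$. Applying (5) again at a point of $I\cap S$, we get

$$\int_I\big|g'-2^{(1-h)j}a\big|\le3\tau\,2^{(1-h)j}|I|.$$

Both assertions follow from (8) and $3\tau\le2^{-b-6}$. ∎

For a dyadic interval $I\subset H$ that is a union of atoms, define

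$$\bar u_I=\sum_{Q\subset I}|u_Q|.$$

Suppose $I\in\mathcal D_l$ with $l+b\le m+M$. Given $z$, draw two atoms of $I$ independently, with probabilities $w_Q=|u_Q(z)|/\bar u_I(z)$. Let $\pi_I(z)$ be the probability that their ancestors in $\mathcal D_{l+b}$ are neither equal nor adjacent. Put $\pi_I(z)=0$ if $\bar u_I(z)=0$. This quantity measures the overlap at height $z$.

**Lemma 4.3.** *Let $l$ be good for $H$, with $l+b\le m+M$. For every $I\in\mathcal D_l$ contained in $H$,*

$$P(I)\le\mathbb E\int\bar u_I^{\,p}\,(1+4\eta-\gamma\pi_I)\,dz+C\,2^{l-m-M}|I|^pr^{-q}.$$

*Proof.* We may assume that $I$ meets $S$, and we discard the atoms that do not. Take $j$ and $g$ from Lemma 4.2. The integer $k=\lfloor2^jx\rfloor$ is constant on $H$. Replace $\xi_{jk}$ by an independent copy $\xi'$, and put $D=\xi'-\xi_{jk}$. On $I$, this changes $F$ into $F+Dg$. The resulting function $u_I^*$ has the same law as $u_I$. Also $|D|\le2$, and

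$$\mathbb E[D^2\mid\text{all original coefficients}]\ge v.\tag{10}$$

*Step 1: the change acts essentially by phases.* Let $x_I$ and $x_Q$ denote left endpoints, and set

$$t_Q=D\,(g(x_Q)-g(x_I)),\qquad\theta_Q=-\omega t_Q/r.$$

Lemma 4.2 gives $|t_Q|\le r$ and $\operatorname{osc}_Qg\le2^{l-m-M}r$. Since $\|\chi_r'\|_p\le Cr^{-1-q/p}$, Minkowski's inequality yields

$$\big\|u_Q^*(\cdot+Dg(x_I))-u_Q(\cdot-t_Q)\big\|_p\le C\,2^{l-m-M}|Q|\,r^{-q/p}.$$

There are at most $2^M$ atoms, and $qM\le1$. By Hölder's inequality,

$$\sum_Q\|u_Q\|_p\le2\Big(\sum_Q\|u_Q\|_p^p\Big)^{1/p}\le2\|\bar u_I\|_p.$$

Using (7) and summing over the atoms, we obtain

$$\|u_I^*\|_p\le\Big\|\sum_Qe^{i\theta_Q}u_Q\Big\|_p+2\eta\|\bar u_I\|_p+C\,2^{l-m-M}|I|\,r^{-q/p}.$$

The first term on the right is at most $\|\bar u_I\|_p$, which is at most $C|I|r^{-q/p}$ by (6). Apply $(X+Y)^p\le X^p+pY(X+Y)^{p-1}$ twice. This gives

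$$\|u_I^*\|_p^p\le\Big\|\sum_Qe^{i\theta_Q}u_Q\Big\|_p^p+8\eta\|\bar u_I\|_p^p+C\,2^{l-m-M}|I|^pr^{-q}.\tag{11}$$

*Step 2: the phases cannot be aligned both before and after the change.* Fix $z$, and write $u_Q(z)=\bar u_I(z)w_Q\zeta_Q$ with $|\zeta_Q|=1$. We use three elementary facts:

$$\Big|\sum_Qw_Q\zeta_Q\Big|^2=1-\frac12\sum_{Q,Q'}w_Qw_{Q'}|\zeta_Q-\zeta_{Q'}|^2,$$

$$|\zeta_Q-\zeta_{Q'}|^2+|e^{i\theta_Q}\zeta_Q-e^{i\theta_{Q'}}\zeta_{Q'}|^2\ge\tfrac12|e^{i\theta_Q}-e^{i\theta_{Q'}}|^2,$$

and $y^p\le(1+y^2)/2$ for $y\in[0,1]$. The first also holds with $e^{i\theta_Q}\zeta_Q$ in place of $\zeta_Q$. Together they give, at $z$,

$$|u_I|^p+\Big|\sum_Qe^{i\theta_Q}u_Q\Big|^p\le\bar u_I^{\,p}\Big(2-\frac18\sum_{Q,Q'}w_Qw_{Q'}|e^{i\theta_Q}-e^{i\theta_{Q'}}|^2\Big).\tag{12}$$

By Lemma 4.2, $|\theta_Q-\theta_{Q'}|\le1$ for all pairs. The pairs counted in $\pi_I$ satisfy $|x_Q-x_{Q'}|\ge2^{-b}|I|$, so for them

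$$|e^{i\theta_Q}-e^{i\theta_{Q'}}|\ge\tfrac12|\theta_Q-\theta_{Q'}|\ge2^{-T-b-8}|D|.$$

By (10), the average of the right side of (12) over $\xi'$ is at most $2\bar u_I^{\,p}(1-\gamma\pi_I)$. Integrate in $z$, and combine with (11) and $2P(I)=\mathbb E\|u_I\|_p^p+\mathbb E\|u_I^*\|_p^p$. ∎

### 4.3 Merging the atoms of a block

The next lemma improves on the trivial factor $2^{qM}$ when $n(H)$ is small.

**Lemma 4.4.** *For every block $H$, with atoms $Q$,*

$$P(H)\le2^{q(5\varepsilon M+bn(H))}\sum_QP(Q)+C\,2^{-\varepsilon M}|H|^pr^{-q}.$$

*Proof.* With sums over the intervals $I\in\mathcal D_l$ contained in $H$, put

$$\bar P_l=\mathbb E\sum_I\int\bar u_I^{\,p},\qquad\Pi_l=\mathbb E\sum_I\int\bar u_I^{\,p}\,\pi_I.$$

Then $P(H)\le\bar P_m$ and $\bar P_{m+M}=\sum_QP(Q)$. By convexity,

$$\bar P_l\le2^{q(l'-l)}\bar P_{l'}\qquad(l\le l').\tag{13}$$

Consider the generations $l=m,m+b,\dots,m+M-b$. Call such an $l$ *admissible* if it is good and $l\le m+M-\varepsilon M$. At most $n(H)+\varepsilon M/b$ of them are not admissible.

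*Case 1: some admissible $l$ has $\Pi_l\ge\varepsilon\bar P_l$.* Since $1+4\eta-\gamma\varepsilon=1-qM$, Lemma 4.3 gives

$$\sum_IP(I)\le(1-qM)\bar P_l+C\,2^{-\varepsilon M}r^{-q}\sum_I|I|^p.$$

Now $P(H)\le2^{q(l-m)}\sum_IP(I)$ and $2^{q(l-m)}\sum_I|I|^p=|H|^p$. Using (13), we find

$$P(H)\le2^{qM}(1-qM)\sum_QP(Q)+C\,2^{-\varepsilon M}|H|^pr^{-q}.$$

This suffices, because $2^x(1-x)\le1$ for $x\ge0$.

*Case 2: every admissible $l$ has $\Pi_l<\varepsilon\bar P_l$.* Fix $I\in\mathcal D_l$ and $z$ with $\bar u_I(z)>0$. Consider the probability vector $W_{I'}=\bar u_{I'}(z)/\bar u_I(z)$, indexed by the $2^b$ subintervals $I'\in\mathcal D_{l+b}$ of $I$.

Its entropy, in bits, is at most $3+b\pi_I(z)$. To see this, draw two independent samples and describe the second given the first. One bit says whether they are equal or adjacent. If they are, at most $\log_23$ more bits are needed. Otherwise at most $b$ are needed. Jensen's inequality now gives

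$$\sum_{I'}W_{I'}^{\,p}\ge2^{-q(3+b\pi_I(z))}\ge1-q(3+b\pi_I(z)).$$

Multiply by $\bar u_I^{\,p}$, integrate, sum and take expectations. Since $3\le\varepsilon b$, for admissible $l$ we get

$$\bar P_{l+b}\ge(1-3q)\bar P_l-qb\,\Pi_l\ge(1-2q\varepsilon b)\bar P_l.$$

Hence $\bar P_l\le2^{4q\varepsilon b}\bar P_{l+b}$. For the other $l$, (13) gives $\bar P_l\le2^{qb}\bar P_{l+b}$. Multiplying these $M/b$ inequalities proves the lemma. ∎

### 4.4 Proof of Proposition 4.1

Iterate Lemma 4.4 from generation $m_0$ to generation $m_1$. Only intervals meeting $S$ contribute. By (9), the product of the factors along any chain of such intervals is at most $2^{6q\varepsilon J}$. There are at most $J$ steps, and $\sum_{I\in\mathcal D_m}|I|^p=2^{-qm}$. Using (6) at generation $m_1$, we obtain

$$\sum_{I\in\mathcal D_{m_0}}P(I)\le C\,2^{6q\varepsilon J}r^{-q}\big(2^{-qm_1}+J2^{-\varepsilon M}\big).$$

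Since $M^2\ge J$, we have $qJ\le\varepsilon M/2$. For large $J$, the second term in parentheses is therefore smaller than the first, and

$$\sum_{I\in\mathcal D_{m_0}}P(I)\le C\,2^{q(6\varepsilon J+hJ-m_1)}.\tag{14}$$

Let $Z_I$ be the $2^{-hm_0}$-neighbourhood of $F(I)$. By (2), $\sum_{I\in\mathcal D_{m_0}}|Z_I|\le C2^{(1-h)m_0}$. Hölder's inequality and (14) yield

$$\mathbb E\sum_{I\in\mathcal D_{m_0}}\int_{Z_I}|u_I|\le C\,2^{(q/p)\,[(1-h)m_0+6\varepsilon J+hJ-m_1]}.$$

Recall that $\delta(1-h)=10\varepsilon$ and $m_1\ge(1-\varepsilon)J-M$. The bracket is thus at most $-3\varepsilon J+M$, which is at most $-2\varepsilon J$ for large $J$. So the right side is at most $C2^{-\varepsilon qJ}\le Ce^{-c\sqrt J}$.

The remaining part is smaller:

$$\sum_{I\in\mathcal D_{m_0}}\int_{\mathbb R\setminus Z_I}|u_I|\le\int_{|z|\ge2^{h\delta J}}|\chi(z)|\,dz\le C\,2^{-h\delta J}.$$

Summing over the finitely many $\chi$ proves (4). ∎

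### 4.5 Proof of Theorem 3.1

Fix $\delta$ and $S=S_N$, and put $J_m=\lceil m/(1-\delta)\rceil$. For $J\ge J_m$, the triangle inequality shows that (4) also holds with the sum taken over $\mathcal D_m$. For $I\in\mathcal D_m$, let

$$\rho_I=\sum_{J\ge J_m}\mu_{I\cap S}*(\varphi^{J+1}-\varphi^J).$$

Almost surely these series converge in $L^1$, and

$$\sum_m\sum_{I\in\mathcal D_m}\|\rho_I\|_1<\infty.\tag{15}$$

Since $\varphi^J$ is an approximate identity, $\mu_{I\cap S}$ has the density $L_I=\mu_{I\cap S}*\varphi^{J_m}+\rho_I$. Taking $m=0$ and letting $N\to\infty$ proves assertion 1.

Put $\lambda_m=\|\varphi\|_\infty2^{hJ_m-m}$. Then $L_I\le\lambda_m+|\rho_I|$, so $L_I\le2|\rho_I|$ wherever $L_I>2\lambda_m$. Consequently,

$$\big|\{x\in S:L_{I_m(x)}(F(x))>2\lambda_m\}\big|=\sum_{I\in\mathcal D_m}\int_{\{L_I>2\lambda_m\}}L_I\le2\sum_{I\in\mathcal D_m}\|\rho_I\|_1.$$

By (15) and the Borel–Cantelli lemma, almost every $x\in S$ satisfies, for large $m$,

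$$L_{I_m(x)}(F(x))\le C\,2^{-am},\qquad a=1-\frac h{1-\delta}.\tag{16}$$

Disintegrate Lebesgue measure on $S$ as $\int\nu_z\,dz$, where $\nu_z$ is a finite measure carried by $F^{-1}(z)$. For almost every $z$, we have $\nu_z(I)=L_I(z)$ for all dyadic $I$, and (16) holds for $\nu_z$-almost every $x$. For such $z$, Billingsley's lemma gives $\dim_H(A\cap F^{-1}(z))\ge a$ for every Borel set $A$ with $\nu_z(A)>0$.

The set of $x\in A\cap S$ with $\nu_{F(x)}(A)=0$ has measure $\int_{\{\nu_z(A)=0\}}\nu_z(A)\,dz=0$. By assertion 1, the preimage under $F$ of a null set of levels is null. Hence

$$\dim_H\big(A\cap F^{-1}(F(x))\big)\ge a\qquad\text{for almost every }x\in A\cap S.$$

Let $N\to\infty$, and then $\delta\to0$ along a sequence. This gives the lower bound in assertion 2, on an almost sure event that does not depend on $A$. The upper bound follows from Proposition 2.2 and assertion 1.

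Finally, by assertions 1 and 2, the levels $z$ with $\dim_H(A\cap F^{-1}(z))=1-h$ do not form a null set. The graph over $A$ projects onto $A$, so its dimension is at least $1$. Marstrand's theorem then shows that its dimension is at least $2-h$. Proposition 2.2 gives the reverse inequality. ∎

## 5. EXAMPLES AND FINAL REMARKS

Theorem 3.1 uses neither orthogonality nor vanishing moments. The hat function satisfies (H), so the theorem covers Takagi–Landsberg functions with an independent fair sign at each node, for every $h\in(0,1)$. For $h=1/2$, this is the Lévy–Ciesielski construction of the Brownian bridge, with coin tosses in place of Gaussian variables. The theorem also covers coefficients that are switched on or off independently, with a fixed probability in $(0,1)$.

For the Weierstrass function of [6], with integer base and exponent $h$, the graph has Hausdorff dimension $2-h$ [14]. By Theorem 3.2, the error on the Hausdorff dimension of the output above $U$ is exactly $|s_U-h|$, provided $s_U\in(0,1)$. More generally, the dimensions in that theorem depend on the original signal only through $s_U$. Agreement of dimensions thus tests the estimate of the exponent, and gives no further evidence that small scales have been recovered.

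Our results concern the limit in which all scales are processed, and we give no error bounds for dimensions measured on a finite sample. The local time is only shown to be integrable, and the statement on level sets holds at almost every point. We do not know whether the local time is continuous for fair signs and Daubechies wavelets.
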